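\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\begin{document}
\title{Exact Regularized Rank Regression by Logarithmically Many Median Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilcoxon rank regression is robust and can be tuned by simulation, but its loss involves all $\binom n2$ pairs of observations. Subsampling the pairs changes the estimator, and the known fast rate of the leading group Lasso solver is local and requires nondegeneracy. We prove that rank regression with any convex regularizer reduces exactly to finitely many weighted median regressions, each with the same regularizer, the same unknowns, and only $\cO(n\log n)$ pairs. The reduction is deterministic, and every step halves the dual error on every data set. If the errors are independent with bounded densities and the response is polynomially bounded, then for every design it stops at an exact minimizer after $\cO(\log n)$ steps with high probability. The key fact is that one fixed sparse graph on the ranks approximates the permutahedron around each of its points. We show that the size $n\log n$ of this graph is optimal, and we extend the reduction to normal and Savage scores.
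\end{abstract}

\section{Introduction}
Let $y\in\R^n$ and $X\in\R^{n\times p}$ follow the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\epsilon .
\end{equation}
When the errors may be heavy-tailed, a classical substitute for the squared loss is the Wilcoxon rank loss \citep{Jaeckel}. With a convex regularizer $R$, the resulting estimator minimizes
\begin{equation}\label{eq:primal}
F(\beta):=L(y-X\beta)+R(\beta),\qquad L(s):=\sum_{i<j}|s_i-s_j| .
\end{equation}
\citet{Wang} showed that for the Lasso the regularization parameter can be simulated without knowing the error distribution. \citet{Lin} extended this rule to the group Lasso,
\begin{equation}\label{eq:group}
R(\beta)=\lambda\sum_{l=1}^g w_l\|\beta_{\mathcal G_l}\|_2 ,
\end{equation}
where the groups $\mathcal G_l$ partition the coordinates. We absorb their normalization of $L$ into $\lambda$.

The price of these properties is computational. Problem \eqref{eq:primal} is a median regression, or least absolute deviation (LAD) problem, on $\binom n2$ pairwise differences. One response is to subsample the pairs \citep{Wang,Fan} or to smooth the loss \citep{Zhou,Tasdan}. Both change the estimator.

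A second response exploits the proximal mapping of $L$, which can be evaluated by sorting. This is the route of \citet{Tang} and of the proximal augmented Lagrangian method of \citet{Lin}, which performs very well in experiments. Its linear and superlinear rates are proved from an unspecified iteration onward, with a constant that depends on the instance. They require two strict complementarity conditions, and a rank condition that fails as soon as three fitted residuals are tied.

A third response uses general polynomial-time methods. \citet{Cerny} compute the unregularized estimator exactly by the ellipsoid method. The extended formulation of \citet{Goemans} represents $L$ by $\cO(n\log n)$ linear constraints, but it adds $\cO(n\log n)$ unknowns, so the result is no longer a regression in $p$ coefficients.

We show that rank regression is essentially no harder than median regression on a data set of the original size. Our algorithm solves a sequence of weighted LAD problems with a linear term. Each has the regularizer $R$, the unknown $\beta$ and $\cO(n\log n)$ pairs, and each observation occurs in $\cO(\log n)$ pairs. Write $F^*=\min F$. When these subproblems are solved exactly, the following statements hold for every design and every convex $R$ satisfying a mild normalization (Assumption~\ref{ass}).
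\begin{enumerate}
\item[(1)] For every response, $F(\beta^k)\le(1+2^{1-k})F^*$ after $k$ subproblems, and the algorithm stops after finitely many subproblems at an exact minimizer.
\item[(2)] If the errors are independent with densities at most $\phi$, then with probability at least $1-\alpha$ the number of subproblems is at most $2+\log_2^+(2^{10}n^3\phi F^*/\alpha)$.
\end{enumerate}
No eigenvalue, complementarity, uniqueness or polyhedrality condition is needed. Conversely, every LAD problem is a rank regression with twice as many observations.

The outer iteration follows \citet{Axiotis}, who minimize over a submodular base polytope by repeatedly replacing it with the base polytope of a directed cut function. They use a general approximation due to \citet{Devanur}, which for our polytope has up to $n(n-1)$ arcs and guarantees only a factor of order $n^2$. Our main structural result achieves a factor arbitrarily close to one with $\cO(n\log n)$ arcs, around every point of the polytope. It is also exact near that point, which is the source of finite termination. The closest antecedent is \citet{Ailon}, who approximate Kendall-type losses around a single permutation by sampling pairs at rates inversely proportional to their rank distance. The aim of recovering an exact robust estimator from reduced problems goes back to \citet{Portnoy} for quantile regression.

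Section~\ref{sec:2} constructs the sparse approximations and proves that their size is optimal. Section~\ref{sec:3} gives the algorithm and its analysis. Section~\ref{sec:4} derives consequences for running times, and Section~\ref{sec:5} concludes. Three longer proofs are in the appendices.

\medskip
\noindent\textbf{Notation:} Throughout, $n\ge2$ and $[k]=\{1,\dots,k\}$. An interval is a set of consecutive integers, and a prefix is a set $[k]$ with $0\le k\le n$. For $S\subseteq[n]$, let $\bar S$ be its complement, $\one_S$ its indicator vector, and $z(S)=\sum_{i\in S}z_i$. For a function $D$ on $\R^n$, write $D(S)=D(\one_S)$. The nonincreasing rearrangement of $s$ is $s^\downarrow$, and $e_i$ is the $i$th coordinate vector. We put $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. Running times count arithmetic operations on real numbers.

\section{Sparse Local Models of the Rank Loss}\label{sec:2}
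We first define the approximation that the algorithm needs. We then construct it for Wilcoxon scores, prove a matching lower bound, and treat other scores.

\subsection{Local Models}
Fix scores $a_1>\dots>a_n$ with sum zero, and let $L(s)=\sum_ia_is_i^\downarrow$. The Wilcoxon loss in \eqref{eq:primal} is the case $a_i=n+1-2i$. The function $L$ is the support function of the permutahedron $P$, the convex hull of the permutations of $a$. Note that $0\in P$. For $z\in P$, define
\[
D_z(s):=L(s)-\langle z,s\rangle\ge0 .
\]
Let $0<\theta<1$ and $r>0$. A \emph{$(\theta,r)$-model at $z$} is the support function $\widetilde L$ of a compact convex set $\widetilde P$ with two properties.
\begin{enumerate}
\item[(M1)] $\theta D_z\le\widetilde L-\langle z,\cdot\rangle\le D_z$. Equivalently, $z+\theta(P-z)\subseteq\widetilde P\subseteq P$.
\item[(M2)] $\widetilde P$ contains every $z'\in P$ with $\|z'-z\|_1\le r$.
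\end{enumerate}
The error in (M1) is measured against $D_z$, which can be far smaller than $L$. At a vertex $z$, for example, $D_z$ vanishes on an open cone.

\begin{theorem}\label{thm:model}
Let $L$ be the Wilcoxon loss and $\eta\in(0,1/2]$. There is a graph $E$ on $[n]$, depending only on $n$ and $\eta$ and of maximum degree $\eta^{-\cO(1)}\log n$, with the following property. For every $z\in P$, with the coordinates relabeled so that $z_1\ge\dots\ge z_n$, there is a $(1-\eta,\eta/4)$-model at $z$ of the form
\begin{equation}\label{eq:form}
\widetilde L(s)=\langle b,s\rangle+\sum_{\{i,j\}\in E}c_{ij}|s_i-s_j|,\qquad c_{ij}\ge0 .
\end{equation}
It can be computed deterministically in time $\eta^{-\cO(1)}n\log n$.
\end{theorem}

We repeatedly use the layer formula
\begin{equation}\label{eq:layer}
D(s)=\int_{-\infty}^{\infty}D(\{i:s_i>t\})\,\mathrm dt .
\end{equation}
It holds for $L$, for $(s_i-s_j)_+$, for linear forms whose coefficients sum to zero, and for linear combinations of these. An inequality between such functions therefore only needs to be checked on sets.

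\subsection{Construction for Wilcoxon Scores}
An \emph{inversion} of $S\subseteq[n]$ is a pair $i<j$ with $i\notin S$ and $j\in S$. Let $\Inv(S)$ be the number of inversions. For weights $\omega=(\omega_{ij})_{i<j}$, let $\Inv^\omega(S)$ be their total weight. The first lemma is proved in Appendix~\ref{app:inv}.

\begin{lemma}\label{lem:inv}
For $\zeta\in(0,1/2]$ there are weights $\omega_{ij}\in[0,2n]$ such that
\[
|\Inv^\omega(S)-\Inv(S)|\le\zeta\Inv(S)\qquad\text{for all }S\subseteq[n].
\]
Their support is a graph of maximum degree $\zeta^{-\cO(1)}\log n$, and they can be computed deterministically in time $\zeta^{-\cO(1)}n\log n$.
\end{lemma}

Since $D_a(S)=2\Inv(S)$, this handles the vertex $z=a$. We next show that the same weights handle the barycenter of every face containing $a$. Let $\pi$ be a partition of an interval $J\subseteq[n]$ into intervals, called blocks, and write $i\sim j$ if $i$ and $j$ share a block. Define
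\[
C_\pi^\omega(s):=\sum_{i<j,\ i,j\in J}\omega_{ij}\Big(|s_i-s_j|-\mathbb I\{i\not\sim j\}(s_i-s_j)\Big),
\]
and let $C_\pi$ be the same sum with unit weights. Suppose that $J=[n]$, and let $\Pi$ be the matrix that averages within blocks. For Wilcoxon scores, $(\Pi a)_i$ is the number of indices in later blocks minus the number in earlier blocks. Hence
\begin{equation}\label{eq:face}
C_\pi(s)=L(s)-\langle\Pi a,s\rangle,\qquad C_\pi(S)\ge\Inv(S).
\end{equation}
The inequality holds because every inversion contributes $1$ or $2$ to $C_\pi(S)$.

\begin{lemma}\label{lem:face}
The weights of Lemma~\ref{lem:inv} satisfy $|C_\pi^\omega-C_\pi|\le3\zeta C_\pi$ for every interval $J$ and every partition $\pi$ of $J$ into intervals.
\end{lemma}
\begin{proof}
For an interval $B$, let $\Inv_B(S)$ count the inversions of $S$ with both indices in $B$. These are exactly the inversions of $\{i:i<\min B\}\cup(S\cap B)$. So Lemma~\ref{lem:inv} also holds for $\Inv_B$. Checking pair by pair gives
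\[
C_\pi(S)=2\Inv_J(S)+\sum_{B\in\pi}\big(\Inv_B(\bar S)-\Inv_B(S)\big),
\]
and the same identity holds with weights. Therefore
\[
|C_\pi^\omega(S)-C_\pi(S)|\le2\zeta\Inv_J(S)+\zeta\sum_{B\in\pi}\big(\Inv_B(\bar S)+\Inv_B(S)\big).
\]
Both $\Inv_J(S)$ and the last sum are at most $C_\pi(S)$. Now apply \eqref{eq:layer}.
\end{proof}

Every sorted point of $P$ is an average of such barycenters. The merging process that finds this average is the solution path of the proximal mapping of $L$; compare \citet{Hocking} and \citet{LinClustered}. The next two lemmas hold for arbitrary scores.

\begin{lemma}\label{lem:merge}
Let $z\in P$ be nonincreasing. There are partitions $\pi_t$ of $[n]$ into intervals, coarsening as $t$ increases, whose averaging matrices $\Pi_t$ satisfy
\[
z=\int_0^1\Pi_ta\,\mathrm dt .
\]
Let $\tau_{ij}\in[0,1]$ be the first time at which $i$ and $j$ share a block. After $\cO(n\log n)$ operations, each $\tau_{ij}$ is available in constant time.
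\end{lemma}
\begin{proof}
Place particle $i$ at $z_i$, and let particles at the same position form a block. Move each block downward at a speed equal to its average score, and merge blocks when they meet. Since $a$ is strictly decreasing, adjacent blocks approach each other. Hence one block remains after a finite time $T$. The positions always sum to zero, so this block is at $0$, and $z=\int_0^T\Pi_ta\,\mathrm dt$.

If $T>0$, some boundary between $k$ and $k+1$ survives until time $T$. Then $z([k])=Ta([k])$. Since $z([k])\le a([k])$ and $a([k])>0$, we get $T\le1$. For $t\ge T$ we have $\Pi_ta=0$, which proves the formula.

A priority queue processes the at most $n-1$ mergers in time $\cO(n\log n)$. Finally, $\tau_{ij}=\max_{i\le k<j}\tau_{k,k+1}$ can be read from a table of maxima over the intervals whose lengths are powers of two.
\end{proof}

The last lemma obtains (M2) by correcting adjacent pairs only.

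\begin{lemma}\label{lem:exact}
Let $z\in P$ satisfy $D_z(S)\ge\gamma\Inv(S)$ for all $S$, where $\gamma>0$. Let $\widehat D$ be a sublinear function satisfying \eqref{eq:layer} and $\theta_0D_z\le\widehat D\le D_z$, where $\theta_0\in(0,1]$. For $\zeta\in(0,1/2)$, put
\[
\kappa_k=\min\{\zeta\gamma,\ D_z([k])-(1-2\zeta)\widehat D([k])\},\qquad
\widetilde D(s)=(1-2\zeta)\widehat D(s)+\sum_{k<n}\kappa_k(s_k-s_{k+1})_+ .
\]
Then $\langle z,\cdot\rangle+\widetilde D$ is a $(\theta,r)$-model at $z$ with $\theta=(1-2\zeta)\theta_0$ and $r=2\gamma\min\{\zeta,\theta\}$.
\end{lemma}
\begin{proof}
Since $\kappa_k\ge0$, the function $\widetilde D$ is sublinear and at least $\theta D_z$. For $0<k<n$,
\[
\widetilde D([k])=\min\{D_z([k]),\ (1-2\zeta)\widehat D([k])+\zeta\gamma\}.
\]
If $S$ is not a prefix, then $\Inv(S)\ge1$. The number of $k<n$ with $k\in S$ and $k+1\notin S$ is then at most $1+\Inv(S)\le2\Inv(S)$. So the correction contributes at most $2\zeta D_z(S)$, and $\theta\gamma\le\widetilde D(S)\le D_z(S)$. In all cases,
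\[
\min\{D_z(S),r/2\}\le\widetilde D(S)\le D_z(S).
\]
This gives (M1). Now let $z'\in P$ with $\|z'-z\|_1\le r$. The entries of $z'-z$ sum to zero, so $(z'-z)(S)\le\min\{D_z(S),r/2\}$. By \eqref{eq:layer}, $\langle z'-z,\cdot\rangle\le\widetilde D$, which is (M2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Take $\zeta=\eta/8$. Lemma~\ref{lem:merge} and \eqref{eq:face} give $D_z=\int_0^1C_{\pi_t}\,\mathrm dt$ and $D_z(S)\ge\Inv(S)$. By Lemma~\ref{lem:face},
\[
\widehat D(s):=\frac1{1+3\zeta}\int_0^1C^\omega_{\pi_t}(s)\,\mathrm dt
=\frac1{1+3\zeta}\sum_{i<j}\omega_{ij}\big(|s_i-s_j|-\tau_{ij}(s_i-s_j)\big)
\]
lies between $(1-6\zeta)D_z$ and $D_z$. Apply Lemma~\ref{lem:exact} with $\gamma=1$. It yields $\theta\ge1-8\zeta=1-\eta$ and $r=\eta/4$. The model has the form \eqref{eq:form}, where $E$ is the support of $\omega$ together with the pairs $\{k,k+1\}$. All values $D_z([k])$ and $\widehat D([k])$ are found by cumulative sums in time $\cO(|E|)$.
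\end{proof}

\subsection{A Matching Lower Bound}
\begin{proposition}\label{prop:lower}
For the Wilcoxon loss, suppose that a function of the form \eqref{eq:form}, on any graph, satisfies (M1) at $z=a$. Then it has at least $\log_q(n!)$ nonzero coefficients $c_{ij}$, where $q=\lfloor1/\theta\rfloor+1$.
\end{proposition}
\begin{proof}
The function $\widetilde L(s)-\langle a,s\rangle-2\sum_{i<j}c_{ij}(s_j-s_i)_+$ is linear. By (M1) it vanishes on the open cone $s_1>\dots>s_n$, so it is zero. Applying (M1) to $S=[j-t-1]\cup\{j\}$ gives
\[
\theta t\le\sum_{i=j-t}^{j-1}c_{ij}\le t,\qquad 1\le t\le j-1 .
\]
Since $\theta q>1$, these sums are positive and strictly increasing along $t=1,q,q^2,\dots$. So at least $1+\lfloor\log_q(j-1)\rfloor\ge\log_qj$ of the $c_{ij}$ with $i<j$ are nonzero. Sum over $j\ge2$.
\end{proof}

\subsection{Other Score Functions}
For general scores we also allow terms of the form
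\begin{equation}\label{eq:hub}
H_{u,v}(s):=\min_{c\in\R}\sum_{i=1}^n\big(u_i(s_i-c)_++v_i(c-s_i)_+\big),\qquad u,v\ge0 .
\end{equation}
Each is a weighted quantile loss with its own intercept. Put $d_k=a_k-a_{k+1}$. Let $\nu$ be the least number of intervals into which $[n-1]$ can be divided so that $d_k$ varies by a factor of at most $2$ on each.

\begin{theorem}\label{thm:scores}
There is an absolute constant $\theta>0$ such that every $z\in P$ has a $(\theta,\theta\min_kd_k)$-model consisting of a function \eqref{eq:form} with $\cO(n\log n)$ pairs plus $\cO(\nu\log n)$ terms \eqref{eq:hub}. It can be computed deterministically in time $\cO(\nu n\log n)$.
\end{theorem}

The proof is in Appendix~\ref{app:scores}. For Savage scores, $d_k=1/k$. For the normal scores $a_i=\Phi^{-1}(1-i/(n+1))$, the gaps are monotone on each half of $[n-1]$ and lie between constant multiples of $1/n$ and $1$. In both cases $\nu=\cO(\log n)$.

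\section{A Finitely Convergent Algorithm}\label{sec:3}
This section applies to any scores and any family of $(\theta,r)$-models.

\begin{assumption}\label{ass}
The function $R:\R^p\to\R\cup\{+\infty\}$ is closed and convex with $\inf R=0$, and $F$ has bounded sublevel sets.
\end{assumption}

This holds for \eqref{eq:group}, for every other norm, and for compact convex constraints. Define the dual objective
\[
G(z):=\inf_\beta\{\langle z,y-X\beta\rangle+R(\beta)\}=\langle y,z\rangle-R^*(X^\intercal z).
\]
It is concave and upper semicontinuous, and $G(0)=0$. If $\widetilde L$ is the support function of a nonempty compact convex set $\widetilde P$, then $\widetilde L$ is finite, and Fenchel duality \citep[Corollary 31.2.1]{Rockafellar} gives
\begin{equation}\label{eq:duality}
\inf_\beta\{\widetilde L(y-X\beta)+R(\beta)\}=\max_{z\in\widetilde P}G(z).
\end{equation}
In particular, $F^*=\max_PG$.

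\begin{algorithm}[ht]
\caption{Rank regression by successive median regressions}\label{alg}
\begin{algorithmic}[1]
\Require Subproblem tolerance $\delta\ge0$; stopping tolerance $\mathrm{Tol}\ge0$.
\State Set $z^0=0$.
\For{$k=0,1,2,\dots$}
\State Build a $(\theta,r)$-model $L_k$ at $z^k$, with associated set $P_k$.
\State Put $F_k(\beta)=L_k(y-X\beta)+R(\beta)$.
\State Find $\beta^{k+1}$ and $z^{k+1}\in P_k$ with $F_k(\beta^{k+1})-G(z^{k+1})\le\delta$.
\State If $F(\beta^{k+1})-G(z^{k+1})\le\mathrm{Tol}$, stop and return $\beta^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For the model \eqref{eq:form}, minimizing $F_k$ is a regularized weighted LAD problem on the pairs in $E$, with a linear term. Its usual dual variables $t_{ij}\in[-1,1]$ give $z^{k+1}=b+\sum_Ec_{ij}t_{ij}(e_i-e_j)$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is well defined, and the following hold for all $X$ and $y$.
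\begin{enumerate}
\item[\rm(1)] With $B_k=(1-\theta)^kF^*+\delta/\theta$, the iterates with $k\ge1$ satisfy
\[
F^*-G(z^k)\le B_k,\qquad F(\beta^k)-F^*\le B_k/\theta .
\]
\item[\rm(2)] If $\delta=\mathrm{Tol}=0$, the algorithm stops after finitely many subproblems at a minimizer of $F$. It stops at step $k$ whenever $\|z^k-z^*\|_1<r$ for some maximizer $z^*$ of $G$ on $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Delta_k=F^*-G(z^k)$, so that $\Delta_0=F^*\le B_0$. Suppose inductively that $\Delta_k\le B_k$. With $s=y-X\beta$,
\[
F(\beta)-G(z^k)=D_{z^k}(s)+\big[\langle z^k,s\rangle+R(\beta)-G(z^k)\big],
\]
and the bracket is nonnegative. Hence (M1) gives
\begin{equation}\label{eq:compare}
F_k(\beta)-G(z^k)\ge\theta\big(F(\beta)-G(z^k)\big).
\end{equation}
So $F_k$ has bounded sublevel sets and attains its minimum. By \eqref{eq:duality}, the subproblem can be solved even when $\delta=0$.

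Part (1). Let $z^*$ maximize $G$ on $P$. The point $z^k+\theta(z^*-z^k)$ lies in $P_k$, and $G(z^{k+1})\ge\max_{P_k}G-\delta$. Concavity yields
\[
\Delta_{k+1}\le(1-\theta)\Delta_k+\delta\le B_{k+1}.
\]
Since $P_k\subseteq P$, we also have $F_k(\beta^{k+1})\le F^*+\delta$. Substituting this in \eqref{eq:compare} gives
\[
\theta\big(F(\beta^{k+1})-F^*\big)\le(1-\theta)\Delta_k+\delta\le B_{k+1}.
\]

Part (2). Suppose that $\|z^k-z^*\|_1<r$. By (M2), $z^*\in P_k$, and the sets $P_k$ and $P$ coincide in a neighborhood of $z^*$. Thus $F_k(\beta^{k+1})=G(z^{k+1})=F^*$. With $s=y-X\beta^{k+1}$,
\[
F^*=L_k(s)+R(\beta^{k+1})\ge\langle z^*,s\rangle+R(\beta^{k+1})\ge G(z^*)=F^* .
\]
So $z^*$ maximizes $\langle\cdot,s\rangle$ on $P_k$. It is therefore a local maximizer on $P$, and by convexity a global one. Hence $L(s)=L_k(s)$ and $F(\beta^{k+1})=G(z^{k+1})$, and the algorithm stops.

If the algorithm never stopped, the sequence $z^k$ would have a limit point in $P$. By part (1) and upper semicontinuity, this point would maximize $G$, contradicting the preceding paragraph. Finally, weak duality shows that any point passing the stopping test minimizes $F$.
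\end{proof}

\subsection{Exact Termination under Random Errors}
The noise in \eqref{eq:model} forces nearly optimal dual points to be close together. The argument is in the spirit of the isolation lemmas of smoothed analysis \citep{Beier}.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass} hold, let $X$, $\beta^*$ and $R$ be fixed, and let $\epsilon_1,\dots,\epsilon_n$ be independent. For $h>0$, put $Q(h)=\max_i\sup_t\operatorname{pr}(|\epsilon_i-t|<h)$. With probability at least $1-2n(a_1-a_n)Q(h)/r$, Algorithm~\ref{alg} with $\delta=\mathrm{Tol}=0$ returns a minimizer of $F$ after at most
\[
2+\frac{\log^+\{2nF^*/(rh)\}}{\log\{1/(1-\theta)\}}
\]
subproblems. The event does not depend on which solutions of the subproblems are selected.
\end{theorem}
\begin{proof}
Write the optimal value as the finite convex function
\[
\mathcal V(y)=\max_{z\in P}\{\langle y,z\rangle-R^*(X^\intercal z)\},
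\]
and put $Z_i=\{\mathcal V(y+he_i)+\mathcal V(y-he_i)-2\mathcal V(y)\}/h\ge0$. Let $z^*$ be a dual solution. For either sign,
\[
\mathcal V(y\pm he_i)\ge\mathcal V(y)-\Delta_k\pm hz_i^k,\qquad
\mathcal V(y\mp he_i)\ge\mathcal V(y)\mp hz_i^* .
\]
Adding these inequalities gives $|z_i^k-z_i^*|\le Z_i+\Delta_k/h$.

Fix all coordinates of $y$ except the $i$th. As a function of $y_i$, $\mathcal V$ has slopes in $[a_n,a_1]$. Its second derivative is thus a nonnegative measure $\sigma$ of mass at most $a_1-a_n$, and
\[
Z_i=\int\big(1-|y_i-t|/h\big)_+\,\sigma(\mathrm dt).
\]
By independence, $E(Z_i)\le(a_1-a_n)Q(h)$. Markov's inequality shows that $\sum_iZ_i<r/2$ with the stated probability. On this event, $\|z^k-z^*\|_1<r$ as soon as $(1-\theta)^kF^*\le rh/(2n)$. Theorem~\ref{thm:conv}(2) completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:random}, let $L$ be the Wilcoxon loss, and let the errors have densities at most $\phi$. With probability at least $1-\alpha$, an exact minimizer of \eqref{eq:primal} is obtained from at most
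\[
2+\log_2^+\big(2^{10}n^3\phi F^*/\alpha\big)
\]
regularized LAD subproblems, each with $\cO(n\log n)$ pairs.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:model} with $\eta=1/2$ gives $\theta=1/2$ and $r=1/8$. We have $a_1-a_n<2n$ and $Q(h)\le2\phi h$. Take $h=\alpha/(64n^2\phi)$.
\end{proof}

\begin{remark}
The simulated $\lambda$ of \citet{Wang} and \citet{Lin} does not depend on $y$, so Corollary~\ref{cor:main} applies to their estimators. There $F^*\le L(y)\le n^2\|y\|_\infty$. Hence the count is $\cO(\log n)$ whenever $\phi\|y\|_\infty/\alpha$ is polynomial in $n$, which allows Cauchy errors. It does not otherwise depend on $p$, the design or the groups. By Theorem~\ref{thm:scores}, the same order holds for normal and Savage scores. For Wilcoxon scores, taking $\eta=n^{-c}$ with a small fixed $c>0$ gives $\cO(1/c)$ subproblems with $n^{1+\cO(c)}$ pairs each.
\end{remark}

\section{Computational Equivalence with Median Regression}\label{sec:4}
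The reduction has an elementary converse.

\begin{proposition}\label{prop:converse}
Let $R\ge0$ and $R(0)=0$. The problem of minimizing $\|y-X\beta\|_1+R(\beta)$ has the same solutions as a problem \eqref{eq:primal} with $2n$ observations and the same regularizer. Every $\varepsilon$-optimal point of the latter is $\varepsilon$-optimal for the former.
\end{proposition}
\begin{proof}
Put $M=\|y\|_1$ and $v=y-X\beta$. Create $2n$ observations with residuals $iM\pm v_i/2$, $i\in[n]$. The two observations with index $i$ contribute $|v_i|$ to the rank loss. For $i<j$, the four mixed pairs contribute at least $4(j-i)M$, with equality if $\|v\|_1\le M$. So the rank objective is at least the LAD objective plus a constant. Equality holds at every $\beta$ whose LAD objective is at most that of $\beta=0$. Both claims follow.
\end{proof}

In the forward direction, Theorem~\ref{thm:conv}(1) turns any primal-dual solver for the subproblems into a solver for \eqref{eq:primal}. The degree bound in Theorem~\ref{thm:model} preserves sparsity of the design, measured by its number $\nnz(X)$ of nonzero entries. We record one consequence, proved in Appendix~\ref{app:time}. Here $\tO$ hides a polynomial in the logarithms of $n$, $p$, $1/\varepsilon$ and $2+\max_{i,j}|X_{ij}|/\min_l(\lambda w_l)$.

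\begin{corollary}\label{cor:time}
For the Wilcoxon loss, the regularizer \eqref{eq:group} and $\varepsilon\in(0,1/2]$, a point with $F(\beta)\le F^*+\varepsilon F(0)$ is obtained by solving $\cO(\log(1/\varepsilon))$ primal-dual pairs of linear programs approximately. Each has an $\tO(n+p)\times\tO(p)$ matrix with $\tO(\nnz(X)+n+p)$ nonzero entries. In particular, $\tO(np+p^{2.5})$ operations suffice in expectation.
\end{corollary}

For comparison, the same linear programming routine applied to all pairs costs $\tO(n^2p+p^{2.5})$, and cutting plane methods \citep{Jiang} cost $\tO(np^2+p^3)$. For sparse designs, a sparse routine such as that of \citet{LeeSidford} can be used instead.

\section{Conclusion}\label{sec:5}
Regularized rank regression can be solved exactly by median regressions on $\cO(n\log n)$ adaptively chosen pairs. The convergence rate is universal, and logarithmically many subproblems suffice under random errors, whatever the design and the convex regularizer.

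These are complexity results. The constants in Lemma~\ref{lem:inv} are very large, we report no experiments, and we do not claim that the present construction outperforms the method of \citet{Lin} at practical sizes. It remains open to find graphs with small constants, and to remove the dependence on $\nu$ for irregular scores.

\appendix
\section{Proof of the Inversion Approximation (Lemma~\ref{lem:inv})}\label{app:inv}
\textbf{Expanders.} For every square $m$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $m$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value \citep[Theorem 8.2]{Hoory}. Put $K=\lceil24/\zeta\rceil$ and $\mu=\zeta/(4K)$. For $m$ a power of four, a power of the normalized adjacency matrix is a symmetric doubly stochastic matrix $A_m$ with $\zeta^{-\cO(1)}$ nonzero entries per row and
\[
\|mA_m-\one\one^\intercal\|_2\le\mu m .
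\]
A Kronecker product with the $2\times2$ averaging matrix gives the same for the remaining powers of two.

\textbf{Construction.} We may assume that $n$ is a power of two, since appending indices outside $S$ creates no inversions. At level $h$, divide $[n]$ into consecutive cells of length $m=2^h$. For $i<j$, let $\delta_h=\lceil j/2^h\rceil-\lceil i/2^h\rceil$. Then $\delta_{h+1}\le\delta_h\le2\delta_{h+1}+1$.

Pairs with $j-i<K$ get weight $1$. Every other pair has a unique level $h$ with $\delta_h\ge K>\delta_{h+1}$, and at that level $\delta_h<2K$. This condition depends only on the two level-$h$ cells containing $i$ and $j$; call two such cells \emph{linked}. Each cell is linked to at most $2K$ others. This is a well-separated pair decomposition \citep{Callahan}. On each product $I\times I'$ of linked cells, use the weight matrix $mA_m$. The bounds on the weights, the degree and the time follow.

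\textbf{Error bound.} Fix $S$ with $|S|=k$. Let $M$ be the symmetric difference of $S$ and $[k]$, and let $\rho(i)=|i-k-\frac12|$. Since $|S\setminus[k]|=|[k]\setminus S|$,
\[
\Inv(S)=\sum_{j\in S}j-\sum_{j\le k}j=\sum_{i\in M}\rho(i).
\]
Linked cells $I<I'$ of length $m$ contribute the error
\[
\mathrm{err}(I,I')=\big|\one_{I\setminus S}^\intercal(mA_m-\one\one^\intercal)\one_{I'\cap S}\big| .
\]
Call a cell \emph{near} if it contains an index with $\rho(i)<m$, and \emph{far} otherwise. There are at most three near cells at each level. A far cell $I$ lies on one side of $k+\frac12$. So each of $\one_{I\cap S}$ and $\one_{I\setminus S}$ equals $\one_{I\cap M}$ or $\one-\one_{I\cap M}$. The matrix $mA_m-\one\one^\intercal$ annihilates $\one$ on both sides. Hence, for a far cell, we may substitute $\one_{I\cap M}$ in the error.

If both cells are far, then
\[
\mathrm{err}(I,I')\le\mu m\sqrt{|I\cap M|\,|I'\cap M|}\le\tfrac12\mu m\big(|I\cap M|+|I'\cap M|\big).
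\]
At a given level, these errors sum to at most $\mu Km\,|\{i\in M:\rho(i)\ge m\}|$.

If one cell is near, then every index of the other cell $I''$ has $\rho(i)>(K-2)m\ge Km/2$, so $I''$ is far. After the substitution, the bilinear forms of $mA_m$ and $\one\one^\intercal$ both lie in $[0,m|I''\cap M|]$. The error is thus at most $m|I''\cap M|$. At a given level, these errors sum to at most $3m\,|\{i\in M:\rho(i)\ge Km/2\}|$.

Summing over levels and using $\sum_{2^h\le x}2^h\le2x$, we obtain
\[
|\Inv^\omega(S)-\Inv(S)|\le\Big(2\mu K+\frac{12}K\Big)\sum_{i\in M}\rho(i)\le\zeta\Inv(S).
\]
This completes the proof. \qed

\section{Proof for General Scores (Theorem~\ref{thm:scores})}\label{app:scores}
With $S_t=\{i:s_i>t\}$, the sum in \eqref{eq:hub} equals $\int_c^\infty u(S_t)\,\mathrm dt+\int_{-\infty}^cv(\bar S_t)\,\mathrm dt$. The first integrand is nonincreasing and the second is nondecreasing, so the best $c$ is where they cross. Thus the sublinear function $H_{u,v}$ satisfies \eqref{eq:layer}, and $H_{u,v}(S)=\min\{u(S),v(\bar S)\}$.

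\textbf{A formula for $D_z$.} Sort $z$, take $\pi_t$ and $\Pi_t$ from Lemma~\ref{lem:merge}, and fix $S$. For $0\le k\le n$, put
\[
U_k^t=\sum_{j>k}(\Pi_t\one_S)_j,\qquad V_k^t=\sum_{j\le k}(\Pi_t\one_{\bar S})_j,\qquad m_k^t=\min\{U_k^t,V_k^t\}.
\]
Then $U^t_k$ is nonincreasing in $k$, and $V^t_k$ is nondecreasing. Let $U_k,V_k,m_k$ be the integrals over $t\in[0,1]$. Since $V_k^t-U_k^t=k-|S|$ does not depend on $t$, we have $m_k=\min\{U_k,V_k\}$. Summation by parts gives
\begin{equation}\label{eq:abel}
L(S)-\langle\Pi_ta,\one_S\rangle=\sum_{k=1}^{n-1}d_km_k^t,\qquad\text{so}\qquad D_z(S)=\sum_{k=1}^{n-1}d_km_k .
\end{equation}
With $x^k=\int_0^1\Pi_t\one_{[k]}\,\mathrm dt$, we have $V_k=x^k(\bar S)$ and $U_k=(\one-x^k)(S)$. So every $\min\{V_k,U_{k'}\}$ is the value at $S$ of a term \eqref{eq:hub}.

Suppose that the interval $J=(k_-,k_+]$ is a union of blocks of $\pi_t$. Applying \eqref{eq:face} and the first identity in \eqref{eq:abel} to Wilcoxon scores on $J$ gives
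\begin{equation}\label{eq:local}
C_{\pi_t|J}(S)=2\sum_{k_-<k<k_+}\min\{U_k^t-U_{k_+}^t,\ V_k^t-V_{k_-}^t\}.
\end{equation}
The case $J=[n]$ shows that $D_z(S)\ge\gamma\Inv(S)$ with $\gamma=\frac12\min_kd_k$.

\textbf{Windows.} Let $\mathcal K$ be one of the $\nu$ intervals in the definition of $\nu$. Consider the dyadic intervals $I=(j\ell,(j+1)\ell]$, with $\ell$ a power of two, whose distance from $\mathbb Z\setminus\mathcal K$ is at least $4\ell$. Call the maximal ones \emph{windows}. They are disjoint and cover all but at most six points of $\mathcal K$. By maximality, a window is within distance $9\ell$ of $\mathbb Z\setminus\mathcal K$.

For a window $I=(k_2,k_3]$, put $k_j=k_2+(j-2)\ell$ for $0\le j\le5$, and let $I^+=\{k_0,\dots,k_5\}$. Every point of $I^+$ has distance between $\ell$ and $13\ell$ from $\mathbb Z\setminus\mathcal K$. Hence $I^+\subseteq\mathcal K$, and $\mathcal K$ has $\cO(\log n)$ windows. Each point lies in at most $24$ sets $I^+$, since there are at most four possible lengths and six windows of each length.

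Let $k_-$ be the first block boundary of $\pi_t$ that is at least $k_0$, and let $k_+$ be the last one that is at most $k_5$. Here $0$ and $n$ count as boundaries. Put $J_t=(k_-,k_+]$, which may be empty, and define
\[
\varphi_I(S)=\int_0^1C_{\pi_t|J_t}(S)\,\mathrm dt+\ell\min\{V_{k_1},U_{k_2}\}+\ell\min\{V_{k_3},U_{k_4}\}.
\]
We claim that
\begin{equation}\label{eq:window}
\frac13\sum_{k\in I}m_k\le\varphi_I(S)\le3\sum_{k\in I^+}m_k .
\end{equation}
For the upper bound, \eqref{eq:local} bounds the integral by $2\sum_{k\in I^+}m_k$. By monotonicity, the two minima are at most $m_k$ for $k\in(k_1,k_2]$ and for $k\in(k_3,k_4]$, respectively.

For the lower bound, fix $t$ and $k\in I$. The vector $\Pi_t\one_S$ is constant on $(k_0,k_-]$ and on $(k_+,k_5]$. Since $k-k_0\le3\ell$ and $k_5-k\le3\ell$, it follows that
\[
V^t_{\min\{k_-,k\}}\le3V^t_{k_1},\qquad U^t_{\max\{k_+,k\}}\le3U^t_{k_4}.
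\]
If $k\le k_-$, this gives $m_k^t\le3\min\{V^t_{k_1},U^t_{k_2}\}$. If $k\ge k_+$, it gives $m_k^t\le3\min\{V^t_{k_3},U^t_{k_4}\}$. Otherwise, subadditivity of the minimum in each nonnegative argument gives
\begin{align*}
m_k^t&\le\min\{U_k^t-U_{k_+}^t,V_k^t-V_{k_-}^t\}+\min\{V^t_{k_-},U_k^t\}+\min\{V_k^t,U^t_{k_+}\}\\
&\le\min\{U_k^t-U_{k_+}^t,V_k^t-V_{k_-}^t\}+3\min\{V^t_{k_1},U^t_{k_2}\}+3\min\{V^t_{k_3},U^t_{k_4}\}.
\end{align*}
Sum over $k\in I$, use \eqref{eq:local}, and integrate over $t$. An integral of minima is at most the minimum of the integrals, so \eqref{eq:window} follows.

\textbf{Assembly.} Let $d_I$ be the smallest gap on the interval $\mathcal K$ containing $I$. Let $\varphi$ be the sum of $d_I\varphi_I$ over all windows and of $d_km_k$ over all uncovered points. By \eqref{eq:abel} and \eqref{eq:window}, $D_z/6\le\varphi\le73D_z$.

Replace each $C_{\pi_t|J_t}$ by $C^\omega_{\pi_t|J_t}$, using Lemma~\ref{lem:face} with $\zeta=1/6$, and extend from sets to vectors by \eqref{eq:layer}. The resulting function lies between $D_z/12$ and $110D_z$. Divide it by $110$ and apply Lemma~\ref{lem:exact} with $\zeta=1/4$. This gives a model of the stated form with $\theta=1/2640$ and $r=\theta\min_kd_k$.

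Each of the $\cO(\nu\log n)$ required vectors $x^k$ is computed by one traversal of the merger tree. An index $i\in(k_0,k_5]$ belongs to $J_t$ exactly when $t<\min\{\tau_{k_0,i},\tau_{i,k_5+1}\}$. So each integrated pair coefficient takes constant time, and each pair occurs in at most $24$ windows. This proves the time bound. \qed

\section{Proof of the Running Time Bound (Corollary~\ref{cor:time})}\label{app:time}
We use Theorems 1.1 and 1.2 of \citet{Brand}. For $A\in\R^{N\times d}$ and $\delta>0$, they give randomized algorithms for two tasks.
\begin{enumerate}
\item[(a)] Given a feasible program $\min\{c^\intercal\xi:A^\intercal\xi=b,\ l\le\xi\le u\}$, find $\xi$ within the bounds, with $\|A^\intercal\xi-b\|_\infty\le\delta$ and objective at most the optimum plus $\delta$.
\item[(b)] Minimize $\|Ax+c\|_1$ over $x\in\R^d$ to additive accuracy $\delta$.
\end{enumerate}
Both succeed with high probability. They use $Nd+d^{2.5}$ operations, up to factors polylogarithmic in the dimensions, $1/\delta$, the largest data entry, and the ratio of the largest to the smallest $u_i-l_i$.

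If $F(0)=0$, return $\beta=0$. Otherwise rescale so that $\lambda w_l=1$ for all $l$ and $L(y)=1$. Every minimizer then has $\sum_l\|\beta_{\mathcal G_l}\|_2\le1$.

\textbf{The regularizer.} We use the folding construction of \citet{BenTal}. Take a planar vector with angle in $[0,\vartheta]$, where $\vartheta\le\pi/2$. Rotating it by $-\vartheta/2$ and taking absolute values puts its angle in $[0,\vartheta/2]$. For a group of size $m$, repeat this step $\cO(\log(m/\varepsilon))$ times at each node of a balanced binary tree on the coordinates. This gives $J=\tO(1)$ orthogonal matrices $O_1=I,O_2,\dots,O_J$, with at most two nonzero entries per row, such that the recursion $v^j=|O_jv^{j-1}|$ leaves all but one entry of $v^J$ at most $\varepsilon\|v^0\|_2/m$. Define
\[
\mathcal N(v^0,\dots,v^J)=\|v^J\|_1+\sum_{j=1}^J\sum_{\pm}\|(\pm O_jv^{j-1}-v^j)_+\|_1 .
\]
For arbitrary vectors, $\|v^{j-1}\|_2\le\|v^j\|_2+\|(|O_jv^{j-1}|-v^j)_+\|_1$. Hence $\mathcal N\ge\|v^0\|_2$ always, while $\mathcal N\le(1+\varepsilon)\|v^0\|_2$ along the recursion.

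Append the variables $v^1,\dots,v^J$ of each group to $\beta$, with $v^0=\beta_{\mathcal G_l}$. This gives a vector $x\in\R^d$ with $d=\tO(p)$. Take as regularizer the sum of the functions $\mathcal N$, restricted to $[-1,1]^d$. The new objective is at least $F(\beta)$, its minimum is at most $F^*+\varepsilon$, and Assumption~\ref{ass} holds. By Theorem~\ref{thm:conv}(1), $\cO(\log(1/\varepsilon))$ subproblems with tolerance $\varepsilon$ give error $\cO(\varepsilon)$.

\textbf{The subproblems.} Up to an additive constant, each subproblem and its dual are
\[
\min_{x\in[-1,1]^d}\ c^\intercal x+\|(Ax+b)_+\|_1,\qquad
\max_{\xi\in[0,1]^N}\ b^\intercal\xi-\|c+A^\intercal\xi\|_1 .
\]
Here $N=\tO(n+p)$. By the degree bound, $A$ has $\tO(\nnz(X)+p)$ nonzero entries. The logarithm of the largest data entry is $\tO(1)$. The components of $\xi$ belonging to pairs define a point $z^{k+1}\in P_k$, and $G(z^{k+1})$ is at least the dual value of $\xi$, with the constant restored.

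For the dual, write $c+A^\intercal\xi$ as the difference of two bounded nonnegative vectors and apply (a). A residual of $\delta$ in the equations changes the objective by at most $d\delta$.

For the primal, use $t_+=(t+|t|)/2$. On the box, the objective equals $|\ell(x)|+\frac12\|Ax+b\|_1$ up to a constant, where $\ell$ is affine and nonnegative there. Add $\Gamma\sum_i(|x_i-1|+|x_i+1|)$, where $\Gamma$ exceeds the $\ell_1$ Lipschitz constant of this function. The added term is constant on the box, and clipping to the box does not increase the sum. So (b), followed by clipping, solves the primal.

The duality gap can be checked in time $\cO(Nd)$, and failed calls are repeated. Replacing $\varepsilon$ by a constant multiple completes the proof. \qed

\end{document}
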